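\documentclass[10pt,final,twocolumn]{IEEEtran}

\usepackage[T1]{fontenc}
\usepackage[cmex10]{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newcommand{\K}{\mathbb{K}}
\newcommand{\A}{\mathbb{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\s}{\mathcal{S}}
\newcommand{\al}{\mathcal{A}}
\newcommand{\gi}{\mathcal{G}}
\newcommand{\Hi}{\mathcal{H}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}

\begin{document}

\title{Logarithmic Regret of Bandit Scheduling for Federated Learning: A Client-by-Client Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In federated learning (FL), a server repeatedly chooses a few clients to train a shared model and waits for the slowest of them. Ben Ami, Cohen and Zhao cast this choice as a multi-armed bandit (MAB) problem with a history-dependent reward, and gave a logarithmic regret bound for their algorithm, Bandit Scheduling for FL (BSFL). We prove this bound, with the same constants and at every horizon, in two paragraphs. A poor selection requires the index of some client to be too low or too high, and these errors can be counted for each client alone, without reference to the reward or the selection rule. The only outside result used is Hoeffding's inequality. We also make precise the gap assumption that the bound needs, and derive a guarantee that holds without it.
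\end{abstract}

\begin{IEEEkeywords}
Federated learning (FL), client selection, combinatorial multi-armed bandit, upper confidence bound (UCB), regret analysis.
\end{IEEEkeywords}

\section{Introduction}

Federated learning (FL) trains a model on data that stay with the clients \cite{mcmahan}. When $K$ clients share $m$ channels, the server must decide which $m$ of them take part in each iteration. Fast clients shorten the iteration, but using the same clients repeatedly harms generalization, and the speeds are not known in advance.

Ben Ami, Cohen and Zhao \cite{bcz} express this trade-off by a reward that adds a history-dependent generalization term to the speed of the slowest selected client. Their BSFL algorithm maximizes this reward with upper confidence bounds (UCBs) in place of the unknown speeds. Their main result \cite[Theorem~1]{bcz} bounds its regret by an explicit logarithmic function of time. The subject of this paper is a simpler proof of that result.

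\subsection{Regret Analysis Methods for Client Selection}

The proof in \cite{bcz} follows the analysis of UCB1 \cite{auer}, as extended to subsets of arms by Gai, Krishnamachari and Jain \cite{gai}. It charges each poor selection to an auxiliary counter, takes a union bound over $2m$ sample counts at once, and splits the resulting event into three cases. In \cite{pause}, counters of the same kind are used for a variant of BSFL with a privacy term and a different gap parameter.

The closest earlier argument to ours is the analysis of combinatorial UCB by Chen, Wang and Yuan \cite{chen13}; see also \cite{chen16}. It keeps the counters, but works on one event on which all the estimates are accurate. Sharper analyses for linear and $1$-norm smooth rewards appear in \cite{kveton,wangchen}. In \cite{krishnamurthy}, a short unified proof is given for policies that play one arm at a time with a fixed confidence level. The theorems in \cite{chen13,chen16,kveton,wangchen,krishnamurthy} concern reward functions that do not change with time, so as stated they do not cover BSFL.

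Our ingredients come from this literature. The optimism inequalities \eqref{eq:chain}, and the union bound over the sample count of a single arm, are those of \cite{chen13,kveton}. Counting low and high indices separately is familiar from ordinary bandits \cite[proof of Theorem~8.1]{lattimore}. The sampling threshold goes back to \cite{auer}. Our contribution is to arrange them so that the combinatorial bookkeeping is no longer needed.

\subsection{Main Contributions}

\begin{itemize}
\item \textbf{A client-by-client proof:} We show that the bound of \cite{bcz} is the sum of $K$ copies of an estimate for one client, valid under any schedule. The proof, in Appendix~\ref{ap:a}, has no auxiliary counters, no initialization phase, and no probability estimate involving more than one client.
\item \textbf{The role of the gap:} The proof counts selections that are suboptimal by at least $\eps$, for any $\eps>0$. The gap assumption enters only when this count is converted into regret. We state the assumption precisely, show that two weaker readings of it are insufficient, and obtain a gap-free bound.
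\end{itemize}

\section{System Model}
\label{sec:system}

We use the model of \cite{bcz}. Let $\K$ be the set of $K$ clients. At iteration $t$, a set $\A_t\subseteq\K$ of at least $m\geq1$ clients is available. The server picks $\al_t$ from the family $H(\A_t)$ of $m$-element subsets of $\A_t$. The earlier selections form the history $\Hi_t$.

Client $k$ has latency $\tau_{k,t}\geq\tau_{min}>0$ and speed
\[
X_{k,t}=\tau_{min}/\tau_{k,t}\in[0,1],
\]
which the server observes if $k\in\al_t$. Capping the latencies at a deadline does not affect what follows. Let $\F_t$ contain everything determined before the speeds of iteration $t$ are drawn, including past observations, $\A_t$, $\al_t$ and all tie-breaking. As usual in stochastic bandits, $X_t=(X_{k,t})_{k\in\K}$ is independent of $\F_t$ and has a fixed distribution, with mean $\mu=(\mu_k)_{k\in\K}$. Speeds within one iteration may be dependent.

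\section{MAB-Based Formulation}

In this section we recall the reward and the regret, and state the gap assumption.

\subsection{The History-Dependent Reward}

Each client has a known generalization score $g_k(\Hi_t)\in[-1,1]$, which is weighted by $\alpha\geq0$. For a selection $\s$ and a vector $x=(x_k)_{k\in\K}$, put
\begin{equation}
\label{eq:V}
V_t(\s,x)=\min_{k\in\s}x_k+\frac{\alpha}{m}\sum_{k\in\s}g_k(\Hi_t).
\end{equation}
The \emph{reward} of $\s$ at iteration $t$ is $V_t(\s,X_t)$. We call $V_t(\s,\mu)$ its \emph{value}.

\subsection{The Objective}

The benchmark is a genie that knows $\mu$, faces the same history as the server, and selects
\begin{equation}
\label{eq:genie}
\gi_t\in\argmax_{\s\in H(\A_t)}V_t(\s,\mu).
\end{equation}
The expected loss and the value gap of the server at iteration $t$ are
\begin{align*}
d_t&=\E\bigl[V_t(\gi_t,X_t)-V_t(\al_t,X_t)\mid\F_t\bigr],\\
\delta_t&=V_t(\gi_t,\mu)-V_t(\al_t,\mu).
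\end{align*}
The regret, in the form used in \cite[Appendix~A]{bcz}, is
\[
R(n)=\E\sum_{t=1}^n d_t.
\]
As in \cite{bcz}, $\Delta_{max}\geq0$ is the largest expected loss over all selections, histories and iterations. In particular, $d_t\leq\Delta_{max}$.

\subsection{The Gap Assumption}
\label{ssec:gap}

In \cite{bcz}, rewards are assumed to be quantized, with distinct rewards at least $\Delta_{min}>0$ apart. The proof there applies this separation to rewards evaluated at mean speeds, whenever the server does worse than the genie. We therefore state the assumption as
\begin{equation}
\label{eq:gap}
d_t>0\quad\Longrightarrow\quad\delta_t\geq\Delta_{min}.
\end{equation}
It holds if distinct values differ by at least $\Delta_{min}$ and the maximizer in \eqref{eq:genie} is unique, or if the values are so separated and the genie breaks ties in favor of $\al_t$.

One may also measure regret by values, putting $d_t=\delta_t$. Then \eqref{eq:gap} follows from the separation of values with any tie-breaking, and Theorem~\ref{th:main} and its proof apply unchanged. One cannot, however, take $\Delta_{min}$ to be just the spacing of the realized rewards. Appendix~\ref{ap:c} shows that the bound is false under that reading.

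\section{The BSFL Algorithm}

We first recall the algorithm of \cite{bcz}. We then state the bounds and compare the proof with earlier ones.

\subsection{Description of the Algorithm}

Let $c_{k,t}$ be the number of times client $k$ is selected in iterations $1,\dots,t$, and let $\bar\mu_{k,t}$ be the average of its observed speeds. Its index is
\begin{equation}
\label{eq:index}
u_{k,t}=\bar\mu_{k,t}+h_{k,t},\quad
h_{k,t}=\sqrt{\frac{(m+1)\ln t}{c_{k,t}}},
\end{equation}
with $u_{k,t}=\infty$ when $c_{k,t}=0$. Write $u_t=(u_{k,t})_{k\in\K}$. For $t=0,1,\dots$, BSFL selects
\begin{equation}
\label{eq:bsfl}
\al_{t+1}\in\argmax_{\s\in H(\A_{t+1})}V_{t+1}(\s,u_t),
\end{equation}
with any rule for ties.

\subsection{Regret Analysis}

Hoeffding's inequality \cite{hoeffding} states that the average of $s$ i.i.d. variables in $[0,1]$ differs from their mean by at least $x\geq0$ with probability at most $2e^{-2sx^2}$. A client is selected before its speed is drawn, so its successive observations are i.i.d.\footnote{To check this standard fact, regard $k$ as selected in every iteration after $t$. The event that its $j$th selection occurs at iteration $i$, and on that event its $j-1$ earlier observations, are determined by $\F_i$, which is independent of $X_{k,i}$. Summing over $i$ shows that the $j$th observation has the law of $X_{k,1}$ and is independent of the earlier ones.} Hence, for $1\leq s\leq t$,
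\begin{equation}
\label{eq:hoeffding}
\Pr\bigl(c_{k,t}=s,\ |\bar\mu_{k,t}-\mu_k|\geq x\bigr)\leq2e^{-2sx^2}.
\end{equation}

Let $M_\eps(n)$ be the number of iterations $t\leq n$ with $\delta_t\geq\eps$.

\begin{theorem}
\label{th:main}
For every $n\geq1$ and $\eps>0$, BSFL satisfies
\begin{equation}
\label{eq:count}
\E M_\eps(n)\leq K\Bigl(\frac{4(m+1)\ln n}{\eps^2}+1+\frac{\pi^2}{3}\Bigr).
\end{equation}
Consequently, under \eqref{eq:gap},
\begin{equation}
\label{eq:regret}
R(n)\leq\Delta_{max}K\Bigl(\frac{4(m+1)\ln n}{\Delta_{min}^2}+1+\frac{\pi^2}{3}\Bigr).
\end{equation}
\end{theorem}
Appendix~\ref{ap:a} contains the proof.

Inequality \eqref{eq:regret} is the bound of \cite[Theorem~1]{bcz}. Since \eqref{eq:count} needs no gap assumption, it can also be integrated over $\eps$, in the spirit of \cite{chen13,chen16}. This gives the following complement, which is not needed for Theorem~\ref{th:main}.

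\begin{theorem}
\label{th:free}
Let $D$ be a constant upper bound on all the $\delta_t$, such as $1+2\alpha$, and let $C=K(1+\pi^2/3)$. For every $n\geq1$, BSFL satisfies
\begin{equation}
\label{eq:free}
\E\sum_{t=1}^n\delta_t\leq4\sqrt{K(m+1)n\ln n}+CD.
\end{equation}
If every nonzero $\delta_t$ is at least $\Delta_{min}$, the first term on the right may be replaced by $8K(m+1)(\ln n)/\Delta_{min}$.
\end{theorem}
Appendix~\ref{ap:b} contains the proof.

\subsection{A Comparison with Earlier Proofs}

Earlier proofs start from the poor selections and distribute them among the arms. In \cite{bcz,gai,pause,chen13,chen16}, each poor selection increments one auxiliary counter, which must then be compared with the true sample counts. In the main analyses of \cite{kveton} and \cite{wangchen}, the loss is shared among the arms by a cascade of events and by reverse amortization, respectively.

For \eqref{eq:regret}, no such distribution is necessary. We count every error of every client, whether or not it causes a poor selection, and this overcounting costs nothing in the constants. The reward, the genie and the rule \eqref{eq:bsfl} are then used in the single display \eqref{eq:chain}. The rest of the count concerns one client.

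Compared with \cite{bcz}, this also replaces the $2m$ nested sums over sample counts by one sum, and removes the three-event split. Nor do we need every client to have been tried after $\lceil K/m\rceil$ iterations, which can fail when availability varies.

\section{Conclusion}

The regret bound of BSFL follows from one chain of inequalities and an error count for a single client. The argument does not use the form of the generalization term or of the feasible family. It therefore applies equally to any known additive score of a selection, including the privacy and generalization scores of \cite{pause}.

\appendices

\section{Proof of Theorem \ref{th:main}}
\label{ap:a}

For $0\leq t<n$, say that client $k$ \emph{errs} at time $t$ if
\begin{itemize}
\item[(a)] $u_{k,t}<\mu_k$, or
\item[(b)] $k\in\al_{t+1}$ and $u_{k,t}\geq\mu_k+\eps$.
\end{itemize}
Suppose that no client errs at time $t$. Omitting the subscript $t+1$ from $V$, $\gi$ and $\al$, we have
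\begin{equation}
\label{eq:chain}
V(\gi,\mu)\leq V(\gi,u_t)\leq V(\al,u_t)<V(\al,\mu)+\eps,
\end{equation}
by the absence of (a), by \eqref{eq:bsfl}, and by the absence of (b), in that order. Thus $\delta_{t+1}<\eps$. It follows that $M_\eps(n)$ is at most the total number of errors of the $K$ clients.

Fix a client $k$, and let $L=4(m+1)(\ln n)/\eps^2$. At most $L+1$ times $t$ satisfy both $k\in\al_{t+1}$ and $c_{k,t}\leq L$, because each selection raises the count. If $k$ errs at any other time $t$, then $1\leq c_{k,t}\leq t$ and
\[
|\bar\mu_{k,t}-\mu_k|>h_{k,t}.
\]
In case (a), this is immediate from \eqref{eq:index}. In case (b), $c_{k,t}>L$ gives $2h_{k,t}<\eps$, so that $\bar\mu_{k,t}-\mu_k\geq\eps-h_{k,t}>h_{k,t}$. By \eqref{eq:hoeffding}, the expected number of errors of client $k$ is therefore at most
\[
L+1+\sum_{t\geq1}\sum_{s=1}^{t}2t^{-2(m+1)}\leq L+1+\frac{\pi^2}{3}.
\]
Summing over $k$ proves \eqref{eq:count}. Under \eqref{eq:gap} we have $\sum_{t\leq n}d_t\leq\Delta_{max}M_{\Delta_{min}}(n)$, and \eqref{eq:regret} follows. \hfill$\square$

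\medskip
\emph{Remark.} The quantity that \cite[Appendix~A]{bcz} takes to be at least $\Delta_{min}$ differs slightly from $\delta_t$. In each of $\gi_t$ and $\al_t$, it uses the mean of the client with the smallest index in place of the smallest mean. The outer inequalities in \eqref{eq:chain} still hold after this replacement, by the absence of (a) and (b) for those two clients. So \eqref{eq:regret} also holds if \eqref{eq:gap} is stated for that quantity.

\section{Proof of Theorem \ref{th:free}}
\label{ap:b}

Put $B=4K(m+1)\ln n$. Since $0\leq\delta_t\leq D$,
\[
\E\sum_{t=1}^n\delta_t=\int_0^D\E M_\eps(n)\,d\eps.
\]
By \eqref{eq:count} and $M_\eps(n)\leq n$, the integrand is at most $\min\{n,B/\eps^2\}+C$. The integral of $\min\{n,B/\eps^2\}$ over $(0,\infty)$ is $2\sqrt{nB}$, which gives \eqref{eq:free}.

If every nonzero $\delta_t$ is at least $\Delta_{min}$, then $M_\eps(n)=M_{\Delta_{min}}(n)$ for $0<\eps\leq\Delta_{min}$. The integrand is then at most $B/\max\{\eps,\Delta_{min}\}^2+C$, whose first term has integral $2B/\Delta_{min}$ over $(0,\infty)$. \hfill$\square$

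\section{Examples for Section \ref{ssec:gap}}
\label{ap:c}

Let $\alpha=0$, and let all clients always be available. Client $1$ always has speed $1$. Each other client independently has speed $1/2$ with probability $p\in(0,1)$, and speed $1$ otherwise. All realized rewards lie in $\{1/2,1\}$. With $\Delta_{min}=1/2$, inequality \eqref{eq:regret} would give $R(n)/\Delta_{max}=O(\ln n)$ uniformly in $p$.

Fix $n$, and let $E$ be the event that all speeds in the first $n$ iterations equal $1$. Then $\Pr(E)\to1$ as $p\to0$.

\emph{Quantized realized rewards are not sufficient.} Take $K=2$ and $m=1$. Client $1$ has zero loss, and client $2$ has expected loss $\Delta_{max}=p/2$. On $E$, BSFL always picks a client with the smallest count. Hence
\[
R(n)/\Delta_{max}\geq\lfloor n/2\rfloor\Pr(E).
\]

\emph{Adding separated values is not sufficient if ties are arbitrary.} Take $K=3$ and $m=2$. All pairs have the same value $1-p/2$, so the values are trivially separated. Let the genie pick $\{1,2\}$. Then only $\{2,3\}$ has a nonzero expected loss, namely $\Delta_{max}=p(1-p)/2$. On $E$, any pair that minimizes the larger of its two counts satisfies \eqref{eq:bsfl}. The cycle $\{1,2\},\{1,3\},\{2,3\},\dots$ has this property at every step. If BSFL breaks ties in favor of this cycle, then
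\[
R(n)/\Delta_{max}\geq\lfloor n/3\rfloor\Pr(E).
\]

In both cases, taking $n$ large and then $p$ small violates \eqref{eq:regret} with $\Delta_{min}=1/2$.

\begin{thebibliography}{99}

\bibitem{mcmahan}
B.~McMahan, E.~Moore, D.~Ramage, S.~Hampson, and B.~Ag\"uera y Arcas, ``Communication-efficient learning of deep networks from decentralized data,'' in \emph{Proc. AISTATS}, 2017.

\bibitem{bcz}
D.~Ben Ami, K.~Cohen, and Q.~Zhao, ``Client selection for generalization in accelerated federated learning: A multi-armed bandit approach,'' arXiv:2303.10373, 2023.

\bibitem{auer}
P.~Auer, N.~Cesa-Bianchi, and P.~Fischer, ``Finite-time analysis of the multiarmed bandit problem,'' \emph{Machine Learning}, vol.~47, pp.~235--256, 2002.

\bibitem{gai}
Y.~Gai, B.~Krishnamachari, and R.~Jain, ``Combinatorial network optimization with unknown variables: Multi-armed bandits with linear rewards and individual observations,'' \emph{IEEE/ACM Trans. Networking}, vol.~20, no.~5, pp.~1466--1478, 2012.

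\bibitem{pause}
O.~Peleg, N.~Lang, D.~Ben Ami, S.~Rini, N.~Shlezinger, and K.~Cohen, ``PAUSE: Low-latency and privacy-aware active user selection for federated learning,'' arXiv:2503.13173, 2025.

\bibitem{chen13}
W.~Chen, Y.~Wang, and Y.~Yuan, ``Combinatorial multi-armed bandit: General framework and applications,'' in \emph{Proc. ICML}, 2013, pp.~151--159.

\bibitem{chen16}
W.~Chen, Y.~Wang, Y.~Yuan, and Q.~Wang, ``Combinatorial multi-armed bandit and its extension to probabilistically triggered arms,'' \emph{J. Machine Learning Research}, vol.~17, no.~50, pp.~1--33, 2016.

\bibitem{kveton}
B.~Kveton, Z.~Wen, A.~Ashkan, and C.~Szepesv\'ari, ``Tight regret bounds for stochastic combinatorial semi-bandits,'' in \emph{Proc. AISTATS}, 2015.

\bibitem{wangchen}
Q.~Wang and W.~Chen, ``Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications,'' in \emph{Proc. NIPS}, 2017.

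\bibitem{krishnamurthy}
V.~Krishnamurthy, ``Why most optimism bandit algorithms have the same regret analysis: A simple unifying theorem,'' arXiv:2512.18409, 2025.

\bibitem{lattimore}
T.~Lattimore and C.~Szepesv\'ari, \emph{Bandit Algorithms}. Cambridge University Press, 2020.

\bibitem{hoeffding}
W.~Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. American Statistical Association}, vol.~58, no.~301, pp.~13--30, 1963.

\end{thebibliography}

\end{document}
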